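\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Nb}{\mathcal N}
\newcommand{\SYN}{\mathsf{SYN}}
\newcommand{\norm}[1]{\Vert #1\Vert}

\begin{document}
\title[The Price of Scalability in Safety Synthesis]{The Price of Scalability in Safety Synthesis for Small-Gain Networks of Switched Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine how much conservatism a fast algorithm for safety synthesis must accept on a network of discrete-time switched systems. The network has an arbitrary fixed graph with linear gains satisfying a small-gain condition, its outputs must stay in a box, and each subsystem is given by a finite abstraction of size at most $S$. A fixed-point equation on the graph defines numbers $\lambda_1\ge\dots\ge\lambda_N=1$. Let $\lambda>\lambda_k$ and let the abstractions be sufficiently precise. Then synthesis on blocks of $k$ subsystems takes time $\tilde O(S^k)$ and, whenever some centralized controller is safe, keeps the outputs in the box enlarged by the factor $\lambda$. We prove worst-case converses that apply to all algorithms, compositional or not. A factor $\lambda<\lambda_k$ requires time $S^{k+1-o(1)}$ under the Strong Exponential Time Hypothesis, even for deterministic subsystems. With disturbances, it requires time $S^{\Omega(k)}$ unconditionally. Hence, when disturbances are allowed, every family of graphs has an exact threshold for synthesis with an exponent independent of the network size. For a common gain $\gamma<1$ of maximum type, the threshold is $1+2\gamma$ on one-way rings, $1+2(\gamma+\dots+\gamma^n)$ on $n$-dimensional one-way grids, and $(1+\gamma)/(1-\gamma)$ on connected two-way graphs of unbounded size.
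\end{abstract}
\maketitle

\section{Introduction}

Finite abstractions turn the design of a switching controller into a game on a finite graph. For incrementally stable switched systems, they can be made as precise as desired \cite{GPT}. Their weakness is size: if each of $N$ subsystems needs $S$ transitions, the network needs about $S^N$.

Compositional methods avoid building this product. Swikir and Zamani \cite{SZ} showed that, under a small-gain condition, abstractions of switched subsystems with dwell-time can be interconnected into an abstraction of the network. Related constructions cover general control systems \cite{SZ2}, dissipative switched systems \cite{SZ3}, infinite networks \cite{Sharifi}, and stochastic networks \cite{Saharsh}. The purpose of an abstraction, however, is to obtain a controller, and the game on the interconnected abstraction is still exponentially large. The case study of \cite{SZ} therefore divides a ring road into links and solves one game per link, on the assumption that the other links are safe. This raises two questions. How much does such a design lose against the best centralized controller? Could another algorithm lose less in comparable time?

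Several results provide sound decentralized designs, for instance through local invariants \cite{LeCoent} or assume-guarantee contracts \cite{Ghasemi,Kanno}. The work in \cite{Meyer} uses overlapping subsystems to trade complexity against conservatism. The bottom-up procedure in \cite{Saoud} recovers the maximal controller of a composed model, but ends with a synthesis step on the composition. These results analyze particular procedures. To our knowledge, the best guarantee that any algorithm can give on a given interconnection in a given time has not been determined.

The main contribution of this work is to determine it for box safety specifications and linear small gains (Theorem \ref{main}). We ask for a controller that respects the box enlarged by a factor $\lambda$ whenever the original box can be respected. For each graph and each $k$, we compute a critical factor $\lambda_k$. Above it, sufficiently precise abstractions and time $\tilde O(S^k)$ suffice. Below it, the exponent of $S$ is at least $k+1$ under the Strong Exponential Time Hypothesis (SETH). With disturbances, it is at least an absolute constant times $k+1$ without any hypothesis. Under SETH, then, the best exponent is obtained by cutting the network into blocks and treating them separately. The lower bounds are worst-case over subsystems with the given gains, and the hard subsystems have dwell-time one.

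Our lower bounds start from known ideas on products of automata: alternating simulation of Turing machines \cite{CKS}, the resulting unconditional bounds for pebble games and tree automata \cite{AIK,SW}, and reductions that split the variables of a formula into groups \cite{KLV,PW,OW}. The aim of classifying all graphs is borrowed from constraint satisfaction \cite{Grohe,Marx}. In those settings, the components are forced to agree exactly. A small-gain network cannot force agreement. The controller may break any link at a bounded price, it may break different links at different times, and stable subsystems forget that it did so. The main technical work is to show that this freedom is worth no more than one fixed partition of the graph.

Finally, we evaluate the critical factors on rings and grids. On one-way grids they reflect the dimension, through a cubical form of Sperner's lemma. Notation and conventions on running time are collected in the Appendix.

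\section{Preliminaries}

\subsection{Interconnected Switched Systems}

\begin{definition}
A network consists of subsystems $\Sigma_i$ and neighbor sets $\Nb_i\subseteq[1;N]\setminus\{i\}$, $i\in[1;N]$. Subsystem $\Sigma_i$ has a state set $X_i$, a given initial state, an output set $Y_i\subseteq\R^{n_i}$, finite nonempty sets $P_i$ of modes and $D_i$ of disturbances, and a dwell-time $\tau_i\ge1$. It evolves by
\[
x_i(t+1)=f_i\big(x_i(t),p_i(t),d_i(t),w_i(t)\big),\qquad y_i(t)=h_i(x_i(t))\in Y_i,
\]
where $w_i=(w_{ij})_{j\in\Nb_i}$, $w_{ij}\in Y_j$, is the internal input. A mode, once selected, must be kept for at least $\tau_i$ steps. In the network, $w_{ij}=y_j$. We call $\Sigma_i$ deterministic if $|D_i|=1$.
\end{definition}

\begin{definition}
A controller selects all modes at time $t$ as a function of all disturbances before time $t$, respecting the dwell-times. It achieves level $\lambda$ if $\norm{y_i(t)}\le\lambda$ for all $i$, all $t$, and all disturbance sequences.
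\end{definition}

Past disturbances determine past states, so this includes every centralized state feedback with memory. Any box constraint on the outputs becomes level $1$ after translating and scaling them. Level $\lambda$ then means the box enlarged by $\lambda$ about its center.

\subsection{Gains}

\begin{definition}
A gain structure $\Gamma$ consists of the sets $\Nb_i$, rational gains $\gamma_{ij}>0$ for $j\in\Nb_i$, and, for each $i$, one of the two functions
\[
\mu_i(v)=\max_{j\in\Nb_i}\gamma_{ij}v_j\quad\text{(maximum type)},\qquad
\mu_i(v)=\sum_{j\in\Nb_i}\gamma_{ij}v_j\quad\text{(sum type)}
\]
of a nonnegative vector $v$. If $\Nb_i$ is empty, then $\mu_i=0$.
\end{definition}

We impose the following small-gain condition throughout.

\begin{assumption}\label{sg}
There exist $\omega\in\R_{>0}^N$ and $\theta<1$ with $\mu_i(\omega)\le\theta\omega_i$ for all $i$.
\end{assumption}

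For the maximum type, this says that the product of the gains along every cycle is below one, which is the condition of \cite{SZ} for linear gains. Each $\mu_i$ is monotone, positively homogeneous and subadditive. In particular, $|\mu_i(v)-\mu_i(v')|\le\mu_i(|v-v'|)$. Hence, for nonnegative constants $b_{ij}$ and $b_i$, the map
\begin{equation}\label{contr}
v\longmapsto\big(\mu_i((v_j+b_{ij})_j)+b_i\big)_{i\in[1;N]}
\end{equation}
is a contraction of $\R_{\ge0}^N$ in the norm $\max_i|v_i|/\omega_i$.

\section{Finite Abstractions and the Synthesis Problem}

In this section, we specify the input and the task of a synthesis algorithm, and state the main result.

\begin{definition}\label{abs}
An abstraction of $\Sigma_i$ with gains $\Gamma$ and precision $\varepsilon$ has a finite state set $\hat X_i$, an initial state, an output map $\hat h_i$ with range $\hat Y_i\subseteq Y_i$, and a partial transition map
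\[
\hat f_i:\hat X_i\times P_i\times D_i\times\textstyle\prod_{j\in\Nb_i}\hat Y_j\to\hat X_i .
\]
A sequence of inputs $(p_i,d_i,\hat w_i)$ can be executed from the initial state exactly when its modes respect the dwell-time. Moreover, when $\Sigma_i$ and the abstraction receive the same modes and disturbances, and arbitrary internal inputs $w_i$ and $\hat w_i$, their outputs satisfy
\begin{equation}\label{err}
\norm{y_i(t)-\hat y_i(t)}\le\mu_i\Big(\big(\max_{t'<t}\norm{w_{ij}(t')-\hat w_{ij}(t')}\big)_j\Big)+\varepsilon .
\end{equation}
The table of the abstraction lists the transitions whose source output, target output and internal inputs have norm at most $2$, together with these values. It also gives $|D_i|$, the initial state and its output.
\end{definition}

\begin{remark}
Inequality \eqref{err} is the trajectory form of the alternating simulation functions in \cite{SZ}. It holds for the grid abstractions constructed there, with successors chosen by rounding, when the initial state is a grid point and the gain $\alpha^{-1}\circ\varrho$ of \cite{SZ} has a linear bound. The table omits transitions far outside the safe set, which play no role in synthesis.
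\end{remark}

\begin{definition}
Fix $\Gamma$ and rational numbers $\lambda\ge1$, $\varepsilon>0$. The input of $\SYN(\Gamma,\lambda,\varepsilon)$ consists of the tables, each with at most $S$ rows, of abstractions of $\Sigma_1,\dots,\Sigma_N$ with gains $\Gamma$ and precision $\varepsilon$. The task is either to return a controller achieving level $\lambda$, or to report correctly that no controller achieves level $1$.
\end{definition}

Next, we attach a cost to each way of cutting the graph.

\begin{definition}
For a partition $\Pi$ of $[1;N]$, put $\chi_{ij}=1$ if $i$ and $j$ lie in different blocks, and $\chi_{ij}=0$ otherwise. Let $e(\Pi)\in\R^N_{\ge0}$ be the unique solution of
\begin{equation}\label{fix}
e_i=\mu_i\big((e_j+2\chi_{ij})_j\big),\qquad i\in[1;N].
\end{equation}
For $k\ge1$, the $k$-th critical factor is
\[
\lambda_k(\Gamma)=1+\min\{\norm{e(\Pi)}:\text{ all blocks of $\Pi$ have at most $k$ elements}\}.
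\]
\end{definition}

Equation \eqref{fix} is a fixed-point equation for a map of the form \eqref{contr}. Clearly $\lambda_1\ge\lambda_2\ge\cdots$, and $\lambda_k=1$ for $k\ge N$.

\begin{theorem}\label{main}
There is an absolute constant $c>0$ such that the following holds for every $\Gamma$ satisfying Assumption \ref{sg} and every $k\ge1$.
\begin{enumerate}[(i)]
\item If $\lambda>\lambda_k(\Gamma)$, then for all sufficiently small $\varepsilon$, $\SYN(\Gamma,\lambda,\varepsilon)$ can be solved in time $\tilde O(S^k)$.
\item If $\lambda<\lambda_k(\Gamma)$ and SETH holds, then for no $\varepsilon,\delta>0$ can $\SYN(\Gamma,\lambda,\varepsilon)$ be solved in time $O(S^{k+1-\delta})$, even for deterministic subsystems.
\item If $\lambda<\lambda_k(\Gamma)$ and, for some $\varepsilon>0$ and $\alpha\ge1$, $\SYN(\Gamma,\lambda,\varepsilon)$ can be solved in time $O(S^\alpha)$, then $\alpha\ge c(k+1)$.
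\end{enumerate}
\end{theorem}

Under SETH, the optimal exponent for $\lambda_{k+1}<\lambda<\lambda_k$ and small $\varepsilon$ is therefore exactly $k+1$. For families of networks, no hypothesis is needed. Call $\lambda$ \emph{scalable} for a family $\mathcal G$ of gain structures if there is one exponent $\alpha$ such that, for every $\Gamma\in\mathcal G$ and some $\varepsilon>0$, $\SYN(\Gamma,\lambda,\varepsilon)$ can be solved in time $O(S^\alpha)$.

\begin{corollary}\label{thr}
Let all members of $\mathcal G$ satisfy Assumption \ref{sg}, and put
\[
\lambda_\infty(\mathcal G)=\inf_{k\ge1}\ \sup_{\Gamma\in\mathcal G}\lambda_k(\Gamma).
\]
Every $\lambda>\lambda_\infty(\mathcal G)$ is scalable, and no $\lambda<\lambda_\infty(\mathcal G)$ is scalable.
\end{corollary}

\begin{proof}
In the first case, (i) applies with the same $k$ to all $\Gamma\in\mathcal G$. In the second, for every $k$ there is a $\Gamma\in\mathcal G$ to which (iii) applies.
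\end{proof}

\section{Compositionality Result}

In this section, we prove Theorem \ref{main}(i). Each block solves an optimistic game in which it chooses the inputs that it receives from other blocks. Losing this game proves that level $1$ is impossible. Winning it gives a controller, and \eqref{fix} bounds the cost of the optimism.

Let $a\in\R^N_{\ge0}$ solve $a_i=\mu_i(a)+1$, and put $\bar a=\norm a$.

\begin{theorem}\label{upper}
Let $\varepsilon\bar a\le1$, and let $\Pi$ have blocks of at most $k$ elements. In time $\tilde O(S^k)$, one can either certify that level $1$ is not achievable, or compute a controller achieving level
\[
(1+\varepsilon\bar a)(1+\norm{e(\Pi)})+\varepsilon\bar a .
\]
This controller uses no communication between blocks.
\end{theorem}

\begin{proof}
Put $\kappa=1+\varepsilon\bar a\le2$. The game of a block $C$ has positions $(\hat x_i)_{i\in C}$ and starts at the initial states. In each step, the controller selects the modes $p_i$, $i\in C$. For each $i\in C$ and $j\in\Nb_i\setminus C$, it also selects a fictitious input $\hat w_{ij}\in\hat Y_j$ of norm at most $\kappa$. For $j\in\Nb_i\cap C$, we set $\hat w_{ij}=\hat h_j(\hat x_j)$. The opponent then selects $d_i$, $i\in C$. The controller wins if all transitions exist and all outputs have norm at most $\kappa$ forever.

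To solve this game, first delete from each table all triples $(\hat x_i,p_i,\hat w_i)$ for which some disturbance has no row with target output of norm at most $\kappa$. Every remaining step of the game is a tuple of rows, one for each member of $C$. There are at most $S^k$ such tuples. The usual backward propagation of losing positions processes each of them a bounded number of times and yields a winning strategy if one exists.

\emph{If level $1$ is achievable, then all block games are won.}
Apply a controller achieving level $1$ both to the network and to the interconnection of all abstractions, with the same disturbances. Induction on $t$ in \eqref{err} gives $\norm{y_i(t)-\hat y_i(t)}\le\varepsilon a_i$, because $\mu_i(\varepsilon a)+\varepsilon=\varepsilon a_i$. Thus all abstract outputs have norm at most $\kappa$. To win the game of $C$, simulate this abstract closed loop, using the opponent's disturbances inside $C$ and fixed disturbances outside $C$. Play the simulated modes, and use the simulated outputs as fictitious inputs.

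\emph{If all block games are won, then the stated level is achieved.}
Let every block run its winning strategy against its actual disturbances and apply the resulting modes to its subsystems. Let $\hat y_i(t)$ denote the outputs in these plays, and put $e=e(\Pi)$. We claim that
\[
\norm{y_i(t)-\hat y_i(t)}\le E_i:=\kappa e_i+\varepsilon a_i .
\]
Suppose that this holds before time $t$. At those times, $\norm{w_{ij}-\hat w_{ij}}\le E_j$ if $i$ and $j$ share a block. Otherwise,
\[
\norm{w_{ij}-\hat w_{ij}}\le\norm{y_j}+\kappa\le E_j+2\kappa .
\]
By \eqref{err}, the error at time $t$ is at most
\[
\mu_i\big((E_j+2\kappa\chi_{ij})_j\big)+\varepsilon
\le\kappa\,\mu_i\big((e_j+2\chi_{ij})_j\big)+\varepsilon\mu_i(a)+\varepsilon=E_i .
\]
This proves the claim, and hence $\norm{y_i(t)}\le\kappa+E_i$.
\end{proof}

Theorem \ref{main}(i) follows by taking an optimal partition and $\varepsilon$ so small that $\varepsilon\bar a\le1$ and $\varepsilon\bar a(1+\lambda_k)\le\lambda-\lambda_k$.

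\begin{remark}
The last part of the proof uses nothing about other blocks except the bounds $\norm{y_j}\le\kappa+E_j$. The controller is thus an assume-guarantee controller, as in the case study of \cite{SZ}, and \eqref{fix} supplies the contracts.
\end{remark}

\section{Construction of Hard Networks}

In this section, we fix $\Gamma$, $k$, $\varepsilon$ and $\lambda<\lambda_k(\Gamma)$. We put $K=k+1$, and note that $K\le N$ because $\lambda_k>1$. Let $\mathcal C$ be the family of all $K$-element subsets of $[1;N]$, and let $J=|\mathcal C|$. We construct networks in which either level $1$ is achievable or level $\lambda$ is not. Any algorithm for $\SYN$ distinguishes these two cases.

\subsection{From Protocols to Switched Systems}

We first describe a finite object in which every node emits a sequence of signs.

\begin{definition}
A protocol consists of a finite set $D$ with a distinguished element $d^*$ and, for each node $i$, a finite set $Q_i$, an initial state $q_i(0)$, a sign map $s_i:Q_i\to\{-1,1\}$, and a nonempty set of moves $P_i\subseteq Q_i\times D\times Q_i$. A strategy selects all moves at time $t$ from the disturbances $d_j(t')\in D$, $j\in[1;N]$, $t'<t$. It is legal if the moves always have the form
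\[
p_i(t)=\big(q_i(t),d_i(t-1),q_i(t+1)\big),\qquad d_i(-1)=d^* .
\]
The sign of node $i$ at time $t$ is then $s_i(q_i(t))$. The protocol is
\begin{itemize}
\item unanimous if some legal strategy makes the signs of all nodes equal at all times, for all disturbances;
\item $(R,H)$-split if, for every legal strategy, there are a disturbance sequence and $R$ consecutive intervals of $H$ steps, on each of which no $K$ nodes emit the same word of signs.
\end{itemize}
\end{definition}

The next result converts disagreement between signs into the full cost given by \eqref{fix}.

\begin{proposition}\label{real}
There is an integer $R$, depending only on $\Gamma,k,\lambda$, with the following property. For every protocol and every $H\ge1$, there is a network with modes $P_i$, disturbance sets $D$ and dwell-times one such that:
\begin{enumerate}[(a)]
\item if the protocol is unanimous, level $1$ is achievable;
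\item if the protocol is $(R,H)$-split, level $\lambda$ is not achievable;
\item the subsystems have abstractions with gains $\Gamma$ and precision $\varepsilon$, whose tables have at most $S=\max_i(|P_i|+|Q_i|)\,|D|\,(2H)^{O(1)}$ rows and can be computed in time $\tilde O(S)$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Constants.}
For a partition $\Pi$, define $e^{(0)}=0$ and
\[
e_i^{(r)}=\mu_i\big((e_j^{(r-1)}+2\chi_{ij})_j\big).
\]
These vectors converge to $e(\Pi)$. Since $\lambda<\lambda_k$ and there are finitely many partitions, we can choose $\nu\ge1$ and a rational $\rho\in(0,1)$ such that
\begin{equation}\label{nu}
1+\rho^\nu\norm{e^{(\nu)}}>\lambda
\end{equation}
for every partition with blocks of at most $k$ elements. Let $R$ be $\nu$ times the number of partitions of $[1;N]$. Put
\[
T=RH,\qquad \sigma=1-(1-\rho)/T,\qquad B=\lambda+1 .
\]
Bernoulli's inequality gives $\sigma^T\ge\rho$.

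\emph{Subsystems.}
Number the pairs in $Q_i\times D$ by consecutive integers $\langle q,b\rangle$. The state of $\Sigma_i$ is $(u,m,y)$, where $u$ and $y$ are scalars and $m=(m_j)_{j\in\Nb_i}\ge0$. Its output is $y$. In mode $(q,b,q')$ and under disturbance $d$, the next state is
\begin{equation}\label{gadget}
\begin{aligned}
u^+&=\langle q',d\rangle,\\
m_j^+&=\min\big\{B,\ \max\{\sigma m_j,\ |w_{ij}-s_i(q)|\}\big\},\\
y^+&=s_i(q')\Big(1+\max\big\{\mu_i(m^+),\ B\min\{1,|u-\langle q,b\rangle|\}\big\}\Big).
\end{aligned}
\end{equation}
Initially, $u=\langle q_i(0),d^*\rangle$, $m=0$ and $y=s_i(q_i(0))$. Thus $u$ checks legality, and $m_j$ is a slowly leaking peak detector for disagreement with neighbor $j$.

\emph{Proof of (a).}
Under a legal strategy with equal signs, induction gives $m=0$ and $y_i(t)=s_i(q_i(t))$ at every node and time.

\emph{Proof of (b).}
Suppose that a controller achieves level $\lambda$. A first illegal move would produce $|y^+|\ge1+B>\lambda$, so the controller is a legal strategy. Write $m_{ij}$ for the coordinate $m_j$ of $\Sigma_i$, and put $z_i=\mu_i((m_{ij})_j)$. Then $y_i=s_i(q_i)(1+z_i)$ and $0\le z_i\le\lambda-1$. Consequently,
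\[
|y_j-s_i(q_i)|=\begin{cases}z_j&\text{if the signs of $i$ and $j$ agree},\\ z_j+2&\text{otherwise}.\end{cases}
\]
Both values are at most $B$, so the cap on $m_j^+$ in \eqref{gadget} has no effect.

Take the disturbance sequence and the $R$ intervals given by the split property, and let them cover $[t_0;t_0+T-1]$. On each interval, equality of words partitions the nodes into blocks of at most $k$ elements. By the choice of $R$, one partition $\Pi$ occurs on $\nu$ intervals $I_1<\dots<I_\nu$. For this partition and $r\in[1;\nu]$, we claim that
\begin{equation}\label{acc}
z_i(t)\ge\rho^re_i^{(r)}\qquad\text{for all $i$ and all }\max I_r<t\le t_0+T .
\end{equation}
The corresponding inequality for $r=0$ holds at all times. Assume it for $r-1$, and let $j\in\Nb_i$. Choose $t^*\in I_r$ at which the signs of $i$ and $j$ differ if $\chi_{ij}=1$, and any $t^*\in I_r$ otherwise. Then
\[
m_{ij}(t^*+1)\ge z_j(t^*)+2\chi_{ij}\ge\rho^{r-1}\big(e_j^{(r-1)}+2\chi_{ij}\big).
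\]
Until time $t_0+T$, the coordinate $m_{ij}$ retains at least the fraction $\sigma^T\ge\rho$ of this value. Applying $\mu_i$ proves \eqref{acc}. For $r=\nu$ and $t=t_0+T$, inequalities \eqref{acc} and \eqref{nu} give an output of norm greater than $\lambda$, a contradiction.

\emph{Proof of (c).}
Let $\bar\gamma=\max_i\mu_i(1,\dots,1)$ and $\eta=\varepsilon(1-\sigma)/(1+\bar\gamma)$. The abstraction follows \eqref{gadget} from the same initial state, but rounds each $m_j^+$ down to a multiple of $\eta$ before computing $y^+$. Its coordinate $u$ is exact. The coordinates $\hat m$ and $\hat y$, and hence also the internal inputs, take $(2H)^{O(1)}$ values. We have
\[
|m_j^+-\hat m_j^+|\le\max\{\sigma|m_j-\hat m_j|,\ |w_{ij}-\hat w_{ij}|\}+\eta .
\]
By induction,
\[
|m_j(t)-\hat m_j(t)|\le\max_{t'<t}|w_{ij}(t')-\hat w_{ij}(t')|+\frac{\eta}{1-\sigma}.
\]
Since $|y-\hat y|\le\mu_i(|m-\hat m|)$, inequality \eqref{err} follows.

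A transition in mode $(q,b,q')$ with $u\ne\langle q,b\rangle$ has target output of norm at least $1+B>2$, so it is not in the table. Every row is therefore determined by the mode, the disturbance, $\hat m$, $\hat y$ and $\hat w_i$. Enumerating these gives the stated bounds.
\end{proof}

\begin{remark}
The subsystems \eqref{gadget} are continuous and piecewise affine, have dimension $|\Nb_i|+2$, and leave a box invariant. They are also incrementally input-to-state stable, as required in \cite{SZ}. Indeed, let $\Delta$ denote the difference between two solutions with the same modes and disturbances. The norm
\[
V=\max\{|\Delta y|,\ \mu_i(|\Delta m|),\ B|\Delta u|/\sigma\}
\]
satisfies $V^+\le\sigma V+\mu_i(|\Delta w_i|)$ in every mode. For the maximum type, it satisfies $V^+\le\max\{\sigma V,\mu_i(|\Delta w_i|)\}$. The proofs below remain valid if the algorithm is given \eqref{gadget} in addition to the tables.
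\end{remark}

\subsection{Deterministic Subsystems}

Here every set of $K$ nodes is asked, in turn, to exhibit a satisfying assignment of a formula.

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Take a formula in conjunctive normal form with $n$ variables and $n_c\ge1$ clauses. Divide the variables into $K$ groups of at most $\lceil n/K\rceil$ each. We define a protocol with $|D|=1$.

It has $R$ rounds, after which all nodes emit $+1$ forever. Each round has one phase for every $C\in\mathcal C$. The phase of $C$ begins with an idle step, in which nodes store only the time and emit $+1$. Then, for each $r\in[1;K]$, the $r$-th member of $C$ chooses an assignment of the $r$-th group of variables and stores it until the phase ends. Next, for each clause in turn, every node chooses an index in $[1;K]$ and spells it as a word of $K$ signs, using a fixed injective code. There is one restriction: the $r$-th member of $C$ may choose the index $r$ only if its stored assignment satisfies that clause.

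A round has length $H=J(Kn_c+1)$. A state consists of the time (up to $RH$), the index being spelled, and possibly one assignment. Idle states have at most $K2^{\lceil n/K\rceil}$ successors, and all other states have at most $K$. Hence $|Q_i|+|P_i|=O(n_c2^{n/K})$.

If the formula is satisfiable, fix a satisfying assignment. Let the members store its restrictions, and let all nodes name, for each clause, the first group that satisfies it. This shows that the protocol is unanimous.

Conversely, suppose that under a legal strategy $K$ nodes emit the same word during some round. They form a set $C\in\mathcal C$. In the phase of $C$, they name a common index $r$ for each clause, so the assignment stored by the $r$-th member satisfies that clause. The stored assignments together satisfy the formula. Thus an unsatisfiable formula gives an $(R,H)$-split protocol.

Proposition \ref{real} now produces deterministic subsystems with $S=2^{n/K}n_c^{O(1)}$, in time $2^{n/K}(n+n_c)^{O(1)}$. We may assume $\delta<1$. An algorithm with running time $O(S^{K-\delta})$ would decide satisfiability in time $2^{(1-\delta/K)n}(n+n_c)^{O(1)}$ for every clause width. This contradicts SETH.
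\end{proof}

\subsection{Subsystems with Disturbances}

For an unconditional bound, we must simulate computations that last far longer than the memory of the peak detectors. The controller could then cheat on different links at widely separated times. We prevent this by using disturbances to make the nodes record a disagreement and repeat it forever.

\begin{definition}
A $K$-automata game has finite nonempty sets $\mathcal M$ of messages and $\mathcal R$ of replies, and $K$ automata with finite state sets $A_r$, initial states, and partial transition maps $A_r\times\mathcal M\times\mathcal R\to A_r$. In each round, the prover chooses a message, the refuter chooses a reply, and all automata read this pair. The refuter wins if some transition is undefined. Otherwise the prover wins.
\end{definition}

This is a finite safety game, so one of the players has a winning strategy.

\begin{proposition}\label{game}
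Fix $\mathcal M$ and $\mathcal R$. There are $D$ and $H$ such that every $K$-automata game with these alphabets and at most $A$ states per automaton can be converted, in time $\tilde O(A)$, into a protocol with $|Q_i|+|P_i|=O(A)$. The protocol is unanimous if the prover wins, and $(R,H)$-split for every $R$ if the refuter wins.
\end{proposition}

\begin{proof}
\emph{The protocol.}
We call disturbances commands, and put
\[
D=[0;J]\times\big(\{\mathsf{start}\,C,\ \mathsf{close}\,C: C\in\mathcal C\}\cup\mathcal R\big).
\]
The first entry of a command is its tag. Let $d^*$ be any command carrying a reply. Different nodes may receive different commands. The complaints defined below make this harmless for a winning prover, and the tags prevent their abuse.

Node $i$ stores the time modulo $H$, its sign (initially $+1$), and one \emph{record} for each $C\in\mathcal C$ containing $i$. Records are initially empty and can be written only once. The node also stores at most one \emph{active game}, initially none. An active game consists of a set $C\ni i$, a pending message, and a state of the $r$-th automaton, where $i$ is the $r$-th member of $C$. A game ceases to be active as soon as its record is written. After receiving a command $b$, the node does the following in one move.
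\begin{enumerate}[1.]
\item For any sets $C\ni i$ with empty records, it may write a \emph{complaint} into the record of $C$. A complaint is a nonconstant list $\ell\in D^C$ with $\ell_i=b$.
\item It executes the command, ignoring the tag.
\begin{itemize}
\item On $\mathsf{start}\,C$, it abandons its active game. If $i\in C$ and the record of $C$ is empty, it activates $C$, with the automaton in its initial state and a pending message of its choice.
\item On $\mathsf{close}\,C$, if $i\in C$ and the record of $C$ is empty, it writes this record. It writes the pending message if $C$ is active, and a special symbol otherwise.
\item On a reply, if a game is active, it feeds the pending message and the reply to its automaton, and chooses a new pending message. The move is unavailable if this transition is undefined.
\end{itemize}
\item It chooses its next sign, subject to the following rule.
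\end{enumerate}
Encode all possible contents of records injectively by sign words of one common length. Divide a period into $J$ slots of this length, one for each $C\in\mathcal C$. This defines $H$. At each time in the slot of $C$, a member of $C$ with a nonempty record for $C$ must emit the corresponding letter of that record. All other signs are free.

Apart from one automaton state, a node stores a bounded amount of data, and it has a bounded number of choices in each move. This gives the bounds on size and time.

\emph{Suppose that the prover wins.}
For each $C$, use the following rule. As long as the members of $C$ have always received identical commands, they make no complaint about $C$. During this time, $C$ is active at all of them or at none. When it is active, they all choose the messages of a fixed winning strategy for the play begun at the last $\mathsf{start}\,C$. At the first step at which their commands differ, if their records for $C$ are still empty, they all write the true list of these commands as a complaint. After that, $C$ is never active again.

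The rules for different sets do not interfere, and no undefined transition is ever needed. The strategy is therefore legal. At all times, the members of each $C$ have the same record for $C$. In the slot of $C$, let all $N$ nodes emit the current letter of that record, or $+1$ if it is empty. Thus the protocol is unanimous.

\emph{Suppose that the refuter wins.}
Fix a legal strategy. We construct a disturbance sequence that always gives all nodes the same command. Since the moves at time $t$ depend only on earlier commands, we may choose the command at time $t$ knowing those moves.

Treat the sets $C\in\mathcal C$ one after another. First send $\mathsf{start}\,C$. Then, as long as no member of $C$ has a record for $C$ and their pending messages agree, send the reply given by the refuter's winning strategy. This stage ends after finitely many steps. Indeed, continued agreement leads to an undefined transition, and the node concerned can then move only by writing a complaint about $C$. Finally, send $\mathsf{close}\,C$. Afterwards all members have a record for $C$.

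The tags are chosen as follows. Suppose that a complaint about some set $C$ is written for the first time, possibly while another set is being treated. Choose one such complaint $\ell$, written by node $i$ in response to command $b$. As $\ell$ is nonconstant and $\ell_i=b$, some $i'\in C$ has $\ell_{i'}\ne b$. Never use the tag of $\ell_{i'}$ again. Each set excludes at most one tag, so one of the $J+1$ tags always remains available.

We claim that the final records for $C$ are not all equal, for every $C$. If no complaint about $C$ was written, the records are the pending messages at the time of closing, and these disagree. Otherwise, take $\ell$, $i$ and $i'$ as above. Node $i'$ did not write $\ell$ earlier, since there was no earlier complaint about $C$. It cannot write $\ell$ at the same step or later, since it does not receive the command $\ell_{i'}$. So the records of $i$ and $i'$ differ.

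In every subsequent period, the members of each $C$ fail to emit a common word in the slot of $C$. Hence the protocol is $(R,H)$-split for every $R$.
\end{proof}

It remains to apply the tableau game of \cite{CKS}, with its counters distributed over $K$ automata.

\begin{proof}[Proof of Theorem \ref{main}(iii)]
By taking $c\le1/8$, we may assume $K\ge8$. Put $\beta=\lfloor(K-1)/2\rfloor$. By the time hierarchy theorem \cite{HS}, some language is decidable by a multitape Turing machine in time $O(n^\beta)$, but by none in time $O(n^{\beta-1})$. A one-tape machine decides it in time $O(n^{2\beta})$.

Let the input have large length $n$, and put $W=n^K$. We may assume that the input starts at cell $0$, and that the machine starts at cell $0$ and halts there within $W/2$ steps. Cells can then be indexed modulo $W$. Include the head and its state in the cell symbols, and let the halting configuration repeat. The symbol of cell $j$ at time $t>0$ is a fixed function $g$ of the symbols of cells $j-1,j,j+1$ at time $t-1$. We may also assume that acceptance means that cell $0$ holds a special symbol $\mathsf{acc}$ at time $W-1$.

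A claim $(t,j,\xi)$ asserts that cell $j$ holds $\xi$ at time $t$. Start with $(W-1,0,\mathsf{acc})$. If $t>0$, the prover names $\xi_{-1},\xi_0,\xi_1$ with $g(\xi_{-1},\xi_0,\xi_1)=\xi$. The refuter chooses $v\in\{-1,0,1\}$, and play continues from $(t-1,j+v,\xi_v)$. At $t=0$, the claim is compared with the initial configuration. From a true claim, the prover can keep all claims true. From a false one, the refuter can keep them false. Thus the prover wins exactly when the input is accepted.

To obtain a $K$-automata game, let automaton $r$ store $\xi$ and the $r$-th base-$n$ digits of $t$ and $j$. Add three flags for each $r$ to the message. They state whether the digit of $t$ is $0$, whether the digit of $j$ is $0$, and whether the digit of $j$ is $n-1$. Automaton $r$ checks its own flags, a failed check being an undefined transition. The flags determine whether $t=0$, and they determine all carries in $t-1$ and $j+v$. So, for $t>0$, each automaton can check the condition on $g$ and update its digits. For $t=0$, the automaton holding the lowest digits checks the claim. It can do so because the input is built into its transition map and the flags tell it whether $j<n$. All automata then enter an absorbing state in which every transition is defined.

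The alphabets do not depend on $n$, and each automaton has $O(n^2)$ states. Propositions \ref{game} and \ref{real} give an instance of $\SYN$ with $S=O(n^2)$, computed in time $\tilde O(n^2)$. An algorithm with running time $O(S^\alpha)$ therefore decides the language in time $\tilde O(n^{2\alpha})$. A multitape Turing machine can simulate this in time $O(n^{c_0\alpha})$, where $c_0$ is an absolute constant \cite{CR}. Hence
\[
c_0\alpha>\beta-1\ge K/2-2\ge K/4 .
\]
The theorem follows with $c=\min\{1/8,\,1/(4c_0)\}$.
\end{proof}

\section{Case Study}

We now evaluate the critical factors. We draw an edge $j\to i$ when $j\in\Nb_i$, and say that it is cut when $\chi_{ij}=1$. The one-way grid has nodes $[0;L]^n$, and an edge from each node to each node obtained by increasing one coordinate by one.

\begin{proposition}\label{ex}
Let all $\mu_i$ be of maximum type, with all gains equal to $\gamma\in(0,1)$.
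\begin{enumerate}[(a)]
\item On a connected graph in which every edge is two-way, $\lambda_k=\frac{1+\gamma}{1-\gamma}$ for all $k<N$.
\item On a one-way ring with $N>k$, we have $\lambda_k\ge1+\frac{2\gamma}{1-\gamma^k}$, with equality if $k$ divides $N$. For $k\ge2$, we also have $\lambda_k\le1+\frac{2\gamma}{1-\gamma^{\lfloor k/2\rfloor}}$.
\item On the one-way grid, $\lambda_k\ge1+2(\gamma+\dots+\gamma^n)$ if $k\le L$. For integers $\ell\ge n$ and $k\ge\ell^n$, we have $\lambda_k\le1+\frac{2(\gamma+\dots+\gamma^n)}{1-\gamma^\ell}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Iterating \eqref{fix} shows that $\norm{e(\Pi)}$ is the supremum of $2\sum_{t\ge1}\gamma^t\chi_{i_{t-1}i_t}$ over all finite or infinite walks $i_0\leftarrow i_1\leftarrow\cdots$.

(a) Some two-way edge is cut. Walking back and forth along it gives the largest possible value, $2\gamma/(1-\gamma)$.

(b) Any $k$ consecutive edges meet $k+1$ nodes, so one of them is cut. Starting the walk at a cut edge gives the lower bound. For the upper bounds, use $\lceil N/k\rceil$ arcs of nearly equal length. They have between $\lfloor k/2\rfloor$ and $k$ nodes, and exactly $k$ if $k$ divides $N$.

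(c) For the upper bound, cut the grid into cubes with $\ell$ nodes per side, truncated at the boundary. Along a walk, two cut edges in the same coordinate direction are at least $\ell$ steps apart. Thus any $\ell$ consecutive steps contain at most $n$ cut edges, which gives the bound.

For the lower bound, we use Kuhn's cubical Sperner lemma \cite{Kuhn}. Suppose that every $v\in[0;L]^n$ has a label in $\{0,1\}^n$ whose $r$-th entry is $0$ if $v_r=0$, and $1$ if $v_r=L$. The lemma gives nodes $v^0,\dots,v^n$, each obtained from the previous one by adding a different unit vector, whose labels have pairwise different numbers of leading zeros.

Split the blocks of $\Pi$ into their connected components in the undirected grid. This does not change the cut edges. Since $k\le L$, no block meets two opposite faces. Let the $r$-th entry of the label of $v$ be $1$ exactly when the block of $v$ meets the face on which the $r$-th coordinate is $L$. The lemma applies, and $v^0,\dots,v^n$ lie in different blocks. They form a walk with $n$ consecutive cut edges.
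\end{proof}

The thresholds of Corollary \ref{thr} for these gains are therefore as follows.
\[
\begin{array}{l|l}
\text{family}&\lambda_\infty\\\hline
\text{all one-way rings}&1+2\gamma\\
\text{all one-way grids of dimension }n&1+2(\gamma+\dots+\gamma^n)\\
\text{any family of connected two-way graphs of unbounded size}&(1+\gamma)/(1-\gamma)
\end{array}
\]
In the last case, there is no intermediate trade-off. Every factor above the threshold is obtained by treating subsystems one at a time, and under SETH every factor below it requires the full monolithic exponent $N$.

Gains of sum type, which arise in diffusive coupling, behave differently.

\begin{proposition}
For the family of all two-way rings with $\mu_i(v)=\frac\gamma2(v_{i-1}+v_{i+1})$, $\gamma\in(0,1)$, one has $\lambda_1=\frac{1+\gamma}{1-\gamma}$ and $\lambda_\infty=\sqrt{\frac{1+\gamma}{1-\gamma}}$.
\end{proposition}

\begin{proof}
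For singletons, $e_i=2\gamma/(1-\gamma)$ solves \eqref{fix}. For a general partition, lift \eqref{fix} periodically to $\mathbb Z$. The equation is linear and has a unique bounded solution, which is the sum of the responses to the individual cut links. The response to one link is $e_*\zeta^t$ at distance $t$ from its nearer endpoint, where
\[
\tfrac\gamma2(\zeta+\zeta^{-1})=1,\quad 0<\zeta<1,\qquad e_*=\tfrac\gamma2(e_*+2+e_*\zeta).
\]
These equations give $\zeta=(1-\sqrt{1-\gamma^2})/\gamma$ and $1+e_*=\sqrt{(1+\gamma)/(1-\gamma)}$. If $N>k$, some link is cut, so $\norm e\ge e_*$. Arcs with between $\lfloor k/2\rfloor$ and $k$ nodes give $\norm e\le e_*+o(1)$ as $k\to\infty$, uniformly in $N$.
\end{proof}

Finally, consider the road network of \cite{SZ}, a one-way ring of $25$ links. Under equal modes, the differences between two solutions of one link satisfy
\[
\Delta x_1^+=\tfrac{17}{30}\Delta x_1+\tfrac13\Delta w,\qquad
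\Delta x_2^+=\tfrac13\Delta x_1+\tfrac{19}{60}\Delta x_2 .
\]
Hence the gain from the internal input to the state is $\gamma=10/13$. Proposition \ref{ex}(b) gives $\lambda_1=23/3$, $\lambda_5\approx3.11$, and $\lambda_k>33/13\approx2.54$ for every $k<25$. Grouping five links thus reduces the guaranteed factor by more than half. Under SETH, guaranteeing the factor $2.5$ requires the exponent $25$. These lower bounds concern algorithms that must handle all networks with this graph and gain. They do not exclude faster methods that use further structure, such as the monotonicity of this particular traffic model.

\appendix
\section{Notation}

We write $[a;b]$ for the set of integers from $a$ to $b$, and $\norm\cdot$ for the infinity norm. For a vector $v$, $|v|$ is taken entrywise. For a set, $|\cdot|$ is its cardinality. A maximum over the empty set is $0$.

Algorithms are deterministic and run on a random access machine with logarithmic cost. Table entries have $O(\log S)$ bits, and $\tilde O$ hides polylogarithmic factors. Algorithms and implied constants may depend on $\Gamma$, $k$, $\lambda$ and $\varepsilon$, and in the reductions also on the fixed alphabets and the fixed Turing machine. The constants $c$ and $c_0$ depend on none of these. SETH \cite{IP} is the hypothesis that for every $\delta>0$ there is a clause width for which satisfiability of formulas with $n$ variables cannot be decided in time $O(2^{(1-\delta)n})$.

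\end{document}
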